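# A Short Proof of Stability for Kernel-Guided Generative Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Mehrjou, Jitkrittum, Muandet and Schölkopf state that adversarial training with a kernel loss and trainable witness points is locally exponentially stable whenever the generator can realize the data distribution. Their argument linearizes the dynamics and imports two earlier stability theorems. We give a half-page proof from Taylor's formula: the generator's distance to the solution set decays exponentially, and this distance bounds the speed of every player. The printed statement omits a nondegeneracy hypothesis that its proof uses, and it is false without one. We assume quadratic growth of the loss and prove that this condition is also necessary, so the short proof covers every case in which the guarantee holds.

## 1 Introduction

Training a generative adversarial network (GAN) [2] with small steps defines a dynamical system, and a basic question is whether this system returns to a correct generator after a perturbation. Mehrjou et al. [1] study this question for GLOCAD, a method that supplements the maximum mean discrepancy (MMD) with a term evaluated at trainable *witness points*. Their main result [1, Proposition 1], detailed in their Propositions B.1 and B.2, says that a generator matching the data gives a locally exponentially stable equilibrium, for any discriminator and any witness points.

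**Previous work.** The proof in [1] follows Nagarajan and Kolter [3] and Wang et al. [4]. It expands the three gradients of the witness term and takes the stability of the MMD term from [4]. It then computes a Jacobian block for a radial kernel, one witness point and a frozen discriminator. Finally, it projects out the directions of equilibria and applies a Hurwitz criterion for non-isolated equilibria from [3]. The block is only shown to be negative *semi*definite, and the last step tacitly assumes that its null directions consist of equilibria. Curved sets of equilibria can be treated by changing coordinates and linearizing [5, 6], once the set is known to be a manifold [7].

Our ingredients come instead from single-player optimization. The first inequality in (6) below is a restricted secant inequality [9, 10]. The closest antecedent of its proof is the local aiming theorem of Liu et al. [8], who derive such a bound from quadratic growth and a Lipschitz Hessian; see also [7, Proposition 2.8] for $C^2$ functions. Trapping a trajectory by bounding its length goes back to Łojasiewicz [11]. The distance to a subspace of equilibria already appears in [3] as a Lyapunov function for the linearized GAN. Our converse is analogous to [12, Theorem 5], and its proof uses an indefinite quadratic form as in the instability theorems of Lyapunov and Chetaev [13].

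**Our contribution.** We observe that the single-player argument settles the whole game, because the adversaries matter only through a bound on their speed (Section 3). The proof, given in full in Appendix A, needs no kernel derivatives, eigenvalues, change of coordinates or external stability theorem. It handles any number of witness points and a trainable discriminator at once.

The rest of the paper shows that no strength is lost. Realizability alone is insufficient (Section 4), and our hypothesis is necessary (Proposition 2). The interpretation drawn in [1], that witness points do not harm stability, follows without any growth hypothesis (Corollary 1). We also treat the reconstruction loss, which appears in the main text of [1] but not in its proof (Section 3.2).

## 2 Background

Let $P$ be the data distribution and $Q_\theta$ the law of $G_\theta(z)$, where $z$ is latent noise and $G_\theta(z)$ is continuous in $\theta\in\mathbb R^n$. The *solution set*
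$$M=\{\theta: Q_\theta=P\}$$
is then closed. The generator is *realizable* if $M\ne\emptyset$. We write $d(\theta)=\operatorname{dist}(\theta,M)$.

**MMD and witness points.** Let $k$ be a positive definite kernel with reproducing kernel Hilbert space $\mathcal F$. Let $D_{\theta_d}$ be the discriminator, or feature extractor, and let $v_1,\dots,v_J$ be the witness points. We collect the adversarial variables in $\omega=(\theta_d,v_1,\dots,v_J)\in\mathbb R^N$. The witness function is
$$w=\mathbb E_{x\sim P}\,k(D_{\theta_d}(x),\cdot)-\mathbb E_{y\sim Q_\theta}\,k(D_{\theta_d}(y),\cdot).$$
The loss analyzed in [1, Appendix B] is
$$L(\theta,\omega)=\|w\|_{\mathcal F}^2+\frac{\lambda}{J}\sum_{j=1}^J w(v_j)^2,\qquad\lambda\ge0. \tag{1}$$
It combines the squared MMD [14] with the unnormalized mean embedding statistic [15]. We assume that $L$ is $C^2$, as the linearization in [1] also requires. The only other facts about $L$ used in Propositions 1 and 2 are
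$$L\ge0,\qquad L=0\ \text{ on }\ \mathcal E:=M\times\mathbb R^N. \tag{2}$$
The MMD may therefore be replaced there by any other $C^2$ divergence.

**Training dynamics.** The state $\Phi=(\theta,\omega)$ evolves by
$$\dot\theta=-\nabla_\theta L,\qquad \dot\omega=\nabla_\omega L. \tag{3}$$
Since the equilibria are not isolated, stability refers to convergence to a nearby equilibrium, as in [1, 3]. We call $\Phi^*\in\mathcal E$ *locally exponentially stable with rate $\alpha>0$* if, for each neighborhood $U$ of $\Phi^*$, every solution starting close enough to $\Phi^*$ stays in $U$ for all $t\ge0$ and satisfies $|\Phi(t)-\Phi_\infty|=O(e^{-\alpha t})$ for some $\Phi_\infty\in\mathcal E$.

The *desirable* equilibria of [1] are the points of $\mathcal E$ whose $\theta_d$ satisfies an injectivity assumption. Our results hold for every $\theta_d$, and so include these points.

## 3 Stability via the Distance to the Solution Set

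### 3.1 Stability Analysis

We say that $L$ has *quadratic growth* with constant $\mu>0$ at $\Phi^*=(\theta^*,\omega^*)\in\mathcal E$ if
$$2L(\theta,\omega^*)\ge\mu\, d(\theta)^2\qquad\text{for all $\theta$ near $\theta^*$}. \tag{QG}$$
This condition involves only the single value $\omega^*$ of the adversarial variables.

**Proposition 1.** *Suppose that the generator is realizable. Then every $\Phi^*\in\mathcal E$ is an equilibrium of (3). If (QG) holds at $\Phi^*$, this equilibrium is locally exponentially stable with every rate $\alpha\in(0,\mu)$. More precisely, there is a constant $C$ such that every solution starting near $\Phi^*$ has a limit $\Phi_\infty\in\mathcal E$ and satisfies*
$$d(\theta(t))\le e^{-\alpha t}d(\theta(0)),\qquad |\Phi(t)-\Phi_\infty|\le Ce^{-\alpha t}d(\theta(0)). \tag{4}$$

*Proof idea.* Along the segment from $\theta$ to a nearest solution $p$, the loss is almost quadratic. Hence $\langle\nabla_\theta L,\theta-p\rangle\approx2L$, which makes $d$ decay exponentially. The full gradient vanishes at $(p,\omega)$, so all players move at speed $O(d)$ and travel only a short distance. Appendix A contains the proof.

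The tacit assumption of [1] implies (QG); see Appendix B.1. In fact, every sufficient assumption does.

**Proposition 2.** *If $\Phi^*\in\mathcal E$ is locally exponentially stable with rate $\alpha$, then (QG) holds at $\Phi^*$ for every $\mu\in(0,\alpha)$.*

*Proof idea.* A trajectory can approach its limit at rate $\alpha$ only from a direction in which the loss has curvature at least about $\alpha$. Appendix B.2 contains the proof.

For a fixed $\Phi^*\in\mathcal E$, let $\rho(\lambda)$ be the supremum of its rates of stability, with $\rho(\lambda)=0$ if there are none. The case $\lambda=0$ is MMD-GAN. Put $\kappa=\frac1J\sum_j k(v_j^*,v_j^*)$.

**Corollary 1.** *For every $\lambda\ge0$ and every choice of witness points,*
$$\rho(0)\le\rho(\lambda)\le(1+\lambda\kappa)\,\rho(0).$$

Thus GLOCAD is locally exponentially stable exactly when MMD-GAN is, and its optimal rate is never smaller. The proof is in Appendix B.3.

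### 3.2 Adding the Reconstruction Loss

In the autoencoder variant of [1], $\theta_d$ parameterizes an encoder and a decoder, and the objective gains a term $R=\lambda_2L^r$ with $\lambda_2>0$. Here $L^r$ is the sum of the mean squared reconstruction errors under $P$ and $Q_\theta$.

Read literally, the differential equation in the main text of [1] makes the autoencoder *ascend* this error, and the stability claim then fails (Section 4). We let the autoencoder descend it, as in the training algorithm of [1]:
$$\dot\theta=-\nabla_\theta(L+R),\qquad\dot\omega=\nabla_\omega(L-R). \tag{5}$$

**Proposition 3.** *Let $R\ge0$ be $C^2$, and let $Z=\{\Phi\in\mathcal E:R(\Phi)=0\}$. Every $\Phi^*\in Z$ is an equilibrium of (5). It is locally exponentially stable, with limits in $Z$, if and only if $2(L+R)\ge\mu\operatorname{dist}(\cdot,Z)^2$ near $\Phi^*$ for some $\mu>0$.*

*Proof idea.* To first order, (5) is gradient descent on $L+R$, so the same arguments apply. Appendix C contains the proof.

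## 4 Examples

Take $P=\mathcal N(0,1)$ and $G_\theta(z)=z+m(\theta)$ with $z\sim\mathcal N(0,1)$. Use the identity feature extractor, the kernel $k(x,y)=e^{-(x-y)^2/2}$, and one witness point $v$. Gaussian integration gives
$$L=\frac2{\sqrt3}\left(1-e^{-m^2/6}\right)+\frac\lambda2\left(e^{-v^2/4}-e^{-(v-m)^2/4}\right)^2 .$$

**Single Gaussian.** For $m(\theta)=\theta$, Propositions 1 and 2 give the optimal rate at $(0,v)$:
$$\rho(\lambda)=\partial_\theta^2L(0,v)=\frac{2}{3\sqrt3}+\frac\lambda4v^2e^{-v^2/2}.$$
It is largest at $|v|=\sqrt2$. This agrees with the simulations in [1], where intermediate witness positions gave the fastest convergence.

**Realizability is not enough.** For $m(\theta)=\theta^3$, the model is smooth and realizable, with $M=\{0\}$. The derivative $\partial_mL$ vanishes at $m=0$, and $\partial_m^2L$ is bounded on $\mathbb R^2$. Hence $|\dot\theta|\le c|\theta|^5$ for a constant $c$. If $\theta(0)\neq0$, then $\frac{d}{dt}\theta^{-4}\le4c$, so
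$$|\theta(t)|\ge\left(\theta(0)^{-4}+4ct\right)^{-1/4}.$$
No point of $\mathcal E$ is exponentially stable. Thus [1, Propositions 1 and B.2] need an additional hypothesis.

**The reconstruction term.** Return to $m(\theta)=\theta$ and add the injective decoder $s\mapsto s+b$. Then $L^r=2b^2$, and ascent gives $\dot b=4\lambda_2b$, so every equilibrium is unstable. This explains the sign in (5).

With the fixed decoder $s\mapsto(s+1)/2$ instead, $L^r=\frac14\left(3+(\theta-1)^2\right)$, and the correct generator $\theta=0$ is not even stationary. The requirement $R(\Phi^*)=0$ therefore cannot simply be dropped from Proposition 3.

## 5 Conclusion

The stability of kernel-guided training follows from two properties of its nonnegative loss: it vanishes at correct generators whatever the adversaries do, and it grows quadratically away from them. The first is built into the method. The second is necessary, and witness points neither create nor destroy it. As in [1], these guarantees are local and concern the population loss in continuous time.

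---

# Supplementary

Throughout, $H(\Phi)=\nabla^2_{\theta\theta}L(\Phi)$, and matrices carry the operator norm.

## A Stability Analysis

This appendix is the complete proof of Proposition 1.

### A.1 Existence of Equilibria

By (2), each point of the nonempty set $\mathcal E$ minimizes $L$ jointly in all variables. Hence $\nabla L=0$ on $\mathcal E$.

### A.2 Local Stability

Fix $\alpha\in(0,\mu)$. Choose $r>0$ so that (QG) holds for $|\theta-\theta^*|\le r$, and so that any two values of $H$ differ by at most $\mu-\alpha$ on the closed ball $B$ of radius $2r$ about $\Phi^*$. Let $K$ be a Lipschitz constant of $\nabla L$ on $B$.

**Step 1: two gradient bounds.** Let $\Phi=(\theta,\omega)$ satisfy $|\Phi-\Phi^*|\le r$. Let $p\in M$ be any point nearest to $\theta$, and put $u=\theta-p$. Since $|u|=d(\theta)\le r$, the segments $[p,\theta]\times\{\omega\}$ and $[p,\theta]\times\{\omega^*\}$ lie in $B$.

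Both $L$ and $\nabla L$ vanish at $(p,\omega)$ and at $(p,\omega^*)$. The mean value theorem on the first segment and Taylor's formula on the second give $\Psi_1,\Psi_2\in B$ with
$$\langle\nabla_\theta L(\Phi),u\rangle=u^\top H(\Psi_1)u,\qquad 2L(\theta,\omega^*)=u^\top H(\Psi_2)u.$$
The second quantity is at least $\mu|u|^2$, and the two differ by at most $(\mu-\alpha)|u|^2$. Together with the Lipschitz bound, this yields
$$\langle\nabla_\theta L(\Phi),\theta-p\rangle\ge\alpha\,d(\theta)^2,\qquad|\nabla L(\Phi)|\le K\,d(\theta). \tag{6}$$

**Step 2: the distance decays.** Follow a solution for as long as $|\Phi(t)-\Phi^*|\le r$. The function $\delta(t)=d(\theta(t))$ is Lipschitz, hence absolutely continuous. Let $t$ be a point of differentiability, and let $p\in M$ be nearest to $\theta(t)$. The function $s\mapsto|\theta(s)-p|^2-\delta(s)^2$ is nonnegative and vanishes at $s=t$, so its derivative there is zero. By (6),
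$$(\delta^2)'(t)=2\langle\dot\theta(t),\theta(t)-p\rangle\le-2\alpha\,\delta(t)^2 .$$
Therefore $\delta(t)\le e^{-\alpha t}\delta(0)$.

**Step 3: the path is short.** By (3) and (6), $|\dot\Phi|=|\nabla L|\le Ke^{-\alpha t}\delta(0)$. Integrating and using $\delta(0)\le|\Phi(0)-\Phi^*|$ gives
$$|\Phi(t)-\Phi^*|\le(1+K/\alpha)\,|\Phi(0)-\Phi^*|.$$
If the right side is less than $r$, the solution never reaches distance $r$ from $\Phi^*$. It therefore exists and obeys these bounds for all $t\ge0$. Its speed is integrable, so it has a limit $\Phi_\infty$, with
$$|\Phi(t)-\Phi_\infty|\le(K/\alpha)\,e^{-\alpha t}\delta(0).$$
The limit lies in $\mathcal E$ because $\delta(t)\to0$ and $M$ is closed. ∎

## B The Growth Condition

Write $H_*=H(\Phi^*)$. This matrix is positive semidefinite by (2).

### B.1 Relation to the Hessian

The projection step of [1] assumes that $M$ contains a neighborhood of $\theta^*$ in the affine space $\theta^*+\ker H_*$; compare [3, Property I]. This includes the case where $H_*$ is positive definite.

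Under this assumption, write a point near $\theta^*$ as $\theta=p+u$, with $p\in\theta^*+\ker H_*$ and $u\perp\ker H_*$. Then $p\in M$. If $\mu>0$ is smaller than every positive eigenvalue of $H_*$, Taylor's formula at $p$ gives, for $\theta$ close enough to $\theta^*$,
$$2L(\theta,\omega^*)=u^\top H_*u+o(|u|^2)\ge\mu|u|^2\ge\mu\,d(\theta)^2.$$
Thus (QG) holds.

### B.2 Necessity

*Proof of Proposition 2.* Choose $a\in(\mu,\alpha)$ that is not an eigenvalue of $H_*$, and put $A=H_*-aI$. Choose $0<\varepsilon\le a-\mu$ such that $|Ax|\ge\varepsilon|x|$ for all $x$. Let $U$ be a product of closed balls about $\theta^*$ and $\omega^*$ on which $\|H-H_*\|\le\varepsilon$.

For $\theta_0$ near $\theta^*$, the solution starting at $(\theta_0,\omega^*)$ stays in $U$, and $u(t):=\theta(t)-\theta_\infty=O(e^{-\alpha t})$ for some $\theta_\infty\in M$. Since $\nabla_\theta L(\theta_\infty,\omega(t))=0$, integrating $H$ along a segment in $U$ gives
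$$\dot u=-H_*u+\eta,\qquad|\eta|\le\varepsilon|u|\le|Au|.$$
Hence $q(t)=e^{2at}\langle Au,u\rangle$ satisfies
$$q'(t)=2e^{2at}\langle Au,\eta-Au\rangle\le0.$$
As $a<\alpha$, we have $q(t)\to0$, and so $q(0)\ge0$. That is, $u(0)^\top H_*u(0)\ge a|u(0)|^2$. Taylor's formula at $(\theta_\infty,\omega^*)$ now gives
$$2L(\theta_0,\omega^*)\ge(a-\varepsilon)|u(0)|^2\ge\mu\,d(\theta_0)^2.\qquad∎$$

### B.3 The Effect of Witness Points

*Proof of Corollary 1.* By Propositions 1 and 2, $\rho(\lambda)$ is the supremum of the constants $\mu\ge0$ for which the inequality (QG) holds. The reproducing property and the Cauchy–Schwarz inequality give $w(v)^2\le k(v,v)\|w\|_{\mathcal F}^2$. At $\omega=\omega^*$ we therefore have
$$\|w\|_{\mathcal F}^2\le L\le(1+\lambda\kappa)\|w\|_{\mathcal F}^2 .$$
Comparing growth constants proves the claim. ∎

## C The Reconstruction Loss

*Proof of Proposition 3.* Put $F=L+R$. The vector field of (5) is
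$$X=-\nabla F+2\,(0,\nabla_\omega L).$$
Both $L$ and $R$ attain their minimum on the closed set $Z$, so $\nabla L$, $\nabla F$ and $X$ vanish there.

Since $\nabla L(\theta^*,\omega)=0$ for all $\omega$, every second derivative of $L$ involving an $\omega$-coordinate vanishes at $\Phi^*$. The derivative of $\nabla_\omega L$ at $\Phi^*$ is thus zero. By the mean value inequality,
$$X(\Phi)=-\nabla F(\Phi)+o(|\Phi-\pi|)\qquad\text{as }\Phi,\pi\to\Phi^*,\ \pi\in Z. \tag{7}$$

Assume the growth condition and fix $0<\alpha<\beta<\mu$. Apply Step 1 of Appendix A.2 to $F$, with $(\Phi,Z,\beta)$ in place of $(\theta,M,\alpha)$ and no adversarial variable. For $\Phi$ near $\Phi^*$ and $\pi\in Z$ nearest to $\Phi$, it gives $\langle\nabla F(\Phi),\Phi-\pi\rangle\ge\beta|\Phi-\pi|^2$. By (7), on a smaller ball and for some constant $K'$,
$$\langle X(\Phi),\Phi-\pi\rangle\le-\alpha|\Phi-\pi|^2,\qquad|X(\Phi)|\le K'|\Phi-\pi|.$$
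Steps 2 and 3 use only these two bounds. With $\delta(t)=\operatorname{dist}(\Phi(t),Z)$, they prove stability.

Conversely, assume stability with limits in $Z$, and put $u=\Phi-\Phi_\infty$. For any $\varepsilon>0$, (7) and the continuity of $\nabla^2F$ give
$$\dot u=-\nabla^2F(\Phi^*)u+\eta,\qquad|\eta|\le\varepsilon|u|,$$
along all solutions starting close enough to $\Phi^*$. The argument of Appendix B.2, with $F$ in place of $L$ and $H_*=\nabla^2F(\Phi^*)$, then yields $2F\ge\mu\operatorname{dist}(\cdot,Z)^2$ near $\Phi^*$ for every $\mu$ below the rate of stability. ∎
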